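# HOW MUCH CAN THE ORDER OF UPDATES SAVE IN MONOTONE ITERATIONS FOR NONLINEAR NETWORK FLOW PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study dual iterations for network flow with strongly convex arc costs, started from prices at which only the destination has a deficit. We ask how few steps the best order of updates needs. When work is counted in gradient steps with monotone stepsizes, Southwell's largest residual rule matches the dual cost of any $L$-step iteration within $(5+\lceil\log_2\log_2\rho\rceil)L$ steps. Here $\rho\ge 2$ bounds the factor by which the rule has reduced the largest residual. For this rule the double logarithm is necessary, with leading constant one. The factor becomes 5 if all stepsizes are halved. For quadratic costs it becomes 4, which is again sharp for the rule. When work is counted in exact line searches instead, the least number of steps on $n$ nodes is NP-hard to approximate within $2^{(\log n)^{1-\epsilon}}$, for every $\epsilon>0$.

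**Keywords:** asynchronous iterations, flexible communication, convex network flow problems, Southwell's rule, optimal scheduling.

## 1. INTRODUCTION

We study the dual of the convex network flow problem. El Baz, Spiteri, Miellou and Gazen [ESM96] solve it by asynchronous iterations with flexible communication, extending [BeE87] and [Elb96]. Each price is raised by inner gradient steps, and intermediate values may be sent at any time. From a suitable starting point, their theorem gives convergence for every fair order of the nodes, every length of the inner loops and every fair communication policy. Their experiments show that such choices affect the running time. How much could be saved by making all of them perfectly, with full knowledge of the instance?

The natural benchmark is Southwell's rule [Sou46], which updates a node of largest residual. Rates for this rule and its relaxed forms are given in [GrO12], [NSL15], [FrS22] and [AGL26], and a distributed form in [WoC17]. These works compare it with other particular methods. For Markov chains, the best order is posed as a dynamic program in [ABL20]. The closest results known to us are those of [PPT09] and [FPR17] on linear diffusion. They determine the order of the least number of moves that spread a unit mass on particular graphs, and [FPR17] shows that the greedy rule attains this order on integer lattices.

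Here we compare Southwell's rule with the best order on every network and for all strongly convex costs, at the same value of the dual cost. The ratio does not depend on the size or the conditioning of the network. In the worst case it is 4 for quadratic costs, whereas for nonlinear flow laws it can grow like a double logarithm of the accuracy. The other family of methods in [ESM96] is based on line search, and it behaves very differently: the least number of exact line searches is hard even to approximate. Throughout we count steps, not elapsed time or the cost of selecting a node.

Section 2 states the problem, and Section 3 the main result. Section 4 gives an asynchronous implementation. Section 5 contains the lower bounds and the hardness result. Section 6 concludes, and Section 7 proves the main result.

## 2. THE PROBLEM

### 2.1. Problem formulation

Take a connected directed graph $(N,A)$ with $n$ nodes and supplies $b_i$ of sum zero. We minimize $\sum_{(i,j)\in A}c_{ij}(f_{ij})$ over the flows whose net outflow at each node $i$ is $b_i$.

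**Assumption 2.1.** Each $c_{ij}:\mathbb R\to(-\infty,+\infty]$ is proper, lower semicontinuous and strongly convex with modulus $1/\beta_{ij}$.

The conjugate $c^*_{ij}$ is then differentiable, and the flow law $\nabla c^*_{ij}$ is nondecreasing and $\beta_{ij}$-Lipschitz. We call the costs *quadratic* if each flow law is affine with slope $\beta_{ij}$. This slope is called the conductance.

### 2.2. The dual problem

Fix a destination $d$, put $I=N-\{d\}$ and set $p_d=0$. The dual problem is to minimize
$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_{i\in N}b_ip_i .$$
The deficit of node $i$ is $g_i=\partial q/\partial p_i$, and $\sum_{i\in N}g_i=0$.

**Assumption 2.2.** The starting point satisfies $g_i(p(0))\le0$ for $i\in I$, and $p(0)\le p^*$ for some optimal $p^*$.

The starting points of [ESM96, Proposition 3.4] have this property.

Let $\beta_i$ be the sum of the constants $\beta$ over the arcs incident to $i$. A gradient step at $i$ replaces $p_i$ by $p_i-g_i(p)/\alpha_i$, for fixed constants $\alpha_i\ge\beta_i$. This covers the uniform and the scaled stepsizes of [ESM96, §3.3.2]. Put
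$$\omega=\max_{i\in I}\beta_i/\alpha_i\le1 .$$

### 2.3. Scaled prices

We use the variables $x_i=\sqrt{\alpha_i}\,(p_i-p_i(0))$, $i\in I$, and still write $q(x)$ for the dual cost. Put
$$r(x)=-\nabla q(x),\qquad T(x)=x+r(x).$$
We call $r_i=-g_i/\sqrt{\alpha_i}$ the residual. A gradient step replaces $x_i$ by $T_i(x)$.

By Assumption 2.1, $r_i$ is nondecreasing in $x_j$ for $j\ne i$, and
$$0\le r_i(x)-r_i(x+se_i)\le\omega s\qquad(s\ge0),\tag{2.1}$$
where $e_i$ is the $i$-th unit vector. Hence $T$ is monotone for the componentwise order. By Assumption 2.2, $r(0)\ge0$, and $r(x^*)=0$ for some $x^*\ge0$.

## 3. SCHEDULES OF GRADIENT STEPS

### 3.1. Schedules

**Definition 3.1.** A *schedule* of length $L$ is a sequence $z(0)=0,z(1),\dots,z(L)$ in which step $t$ raises one component $z_i$ by an amount in $[0,r_i(z(t-1))]$.

Since $T$ is monotone, induction gives $r(z(t))\ge0$ and $z(t)\le x^*$. In particular, $q$ does not increase along a schedule.

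**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold. Consider an iteration from $0$ in which each step replaces one $x_i$ by a value between $x_i$ and $T_i(\tilde x)$. Suppose that $\tilde x_i=x_i$, that the other components of $\tilde x$ are current or earlier values, and that a node never returns to older data. Then the steps, listed in order of completion, form a schedule.

*Proof:* Suppose that no earlier step has lowered a component. Then $\tilde x\le x$, so $T_i(\tilde x)\le T_i(x)$. Let $\tilde x'$ be the data of the previous step at $i$, or $0$ if there is none. Then $\tilde x'\le\tilde x$, so $x_i\le T_i(\tilde x')\le T_i(\tilde x)$. Q.E.D.

Thus all the gradient type iterations of [ESM96] are schedules, each inner step being counted once. For quadratic costs and $\alpha_i=\beta_i$, a gradient step is an exact relaxation. In that case every update by a submapping in the sense of [ESM96] is a single step.

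### 3.2. Southwell schedules

**Definition 3.2.** Let $\nu\ge1$ be an integer. A schedule $x$ is *$\nu$-Southwell* if each step $k$, made at node $i$, has a checkpoint $\bar k<k$ such that
$$x_i(k)-x_i(k-1)\ge\Theta_k/\nu\quad\text{and}\quad x_i(k)\ge T_i(x(\bar k)),\qquad\text{where }\Theta_k=\max_j r_j(x(\bar k)).$$

Southwell's rule makes a full step at a node of largest residual. It satisfies the definition with $\nu=1$ and $\bar k=k-1$. In the original variables it is the Gauss-Southwell-Lipschitz rule of [NSL15].

Consider a $\nu$-Southwell schedule of length $M$. If some $\Theta_k$ vanishes, then $x(M)$ is optimal, and we leave this case aside. Put
$$R=\frac{\Theta_1}{\min_{k\le M}\Theta_k},\qquad \rho=\max\Big\{2,\ \min\Big\{R,\frac1{1-\omega}\Big\}\Big\},$$
with $1/0=\infty$. Our main result is the following.

**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold. Let $x$ be a $\nu$-Southwell schedule of length $M$, and let $z$ be any schedule of length $L$ with the same $\alpha_i$. Put $C=4$ if the costs are quadratic, and
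$$C=5+\lceil\log_2\log_2\rho\rceil$$
otherwise. If $M\ge C\nu^2L$, then $q(x(M))\le q(z(L))$.

*Proof:* see the Appendix.

**Remark 3.1.** If $\alpha_i\ge2\beta_i$ for all $i$, then $C\le5$ at every accuracy. For any $\alpha_i\ge\beta_i$, after $11L$ steps Southwell's rule has either matched every schedule of length $L$ or met a largest residual below $2^{-64}$ times the initial one.

**Remark 3.2.** The proof evaluates $q$ and $r$ only between $0$ and $x^*$, so the Lipschitz bounds are needed only there. With such local constants $\beta_{ij}$, the result applies to the hydraulic costs of [ESM96, §5].

**Remark 3.3.** Assumption 2.2 cannot be dropped. Take the cycle $d,2,1,3$ with flow laws $t/2$, zero supplies, $\alpha_i=1$ and $(p_1,p_2,p_3)=(0.1,1,-1)$. The order $1,2,3$ reaches the solution $0$. The rule of largest absolute residual updates node 3 and then node 2. From then on all three prices stay positive.

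## 4. IMPLEMENTATION

### 4.1. An asynchronous implementation

Definition 3.2 does not require a global maximum at each step. Fix $\nu\ge2$ and proceed in stages.

1. At the start of a stage, deliver all current values and compute the largest residual $\Theta$. Stop if $\Theta=0$.
2. During the stage, any node $i$ may at any time replace $x_i$ by $T_i(\tilde x)$, provided that $r_i(\tilde x)\ge\Theta/\nu$. Here $\tilde x_i=x_i$, and the other components are received values no older than the start of the stage.

Updates may be sent under any policy, and may be delayed or arrive out of order. The data $\tilde x$ lie between the vector at the start of the stage and the current vector. By monotonicity of $T$, the steps form a $\nu$-Southwell schedule, with the starts of the stages as checkpoints.

Each stage is finite because $x\le x^*$. If a stage runs until no step is possible with current data, it divides $\Theta$ by at least $\nu$. The number of synchronizations is then logarithmic in $R$.

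### 4.2. Termination test

In [ESM96] the computation stops when $g_d$ is small. For quadratic costs our comparison carries over to this test, with a change of tolerance. Let $\Lambda$ be the Hessian of $q$ in the prices $p_i$, $i\in I$. Let $\Gamma$ be the largest diagonal entry of $\Lambda^{-1}$, that is, the largest effective resistance to $d$.

**Proposition 4.1.** In Proposition 3.2, let the costs be quadratic and $M\ge4\nu^2L$. Then $g_d(x(M))\le\sqrt{\beta_d\Gamma}\,g_d(z(L))$.

*Proof:* Along a schedule, $g_d=\sum_{i\in I}|g_i|$. Hence $2(q-\min q)=g_I^{\top}\Lambda^{-1}g_I\le\Gamma g_d^2$. Also, $g_d$ is the sum, over the arcs joining $d$ to a node $j$, of the conductance times $p_j^*-p_j$. The Cauchy-Schwarz inequality gives $g_d^2\le2\beta_d(q-\min q)$. Now apply Proposition 3.2. Q.E.D.

## 5. LOWER BOUNDS

In this section $p(0)=0$, and $d$ absorbs the total supply. An arc of conductance $\beta$ has flow law $\beta t$.

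### 5.1. Quadratic costs

**Proposition 5.1.** If $M<(4L-3)\nu^2$, the conclusion of Proposition 3.2 fails for some problem with quadratic costs and some $\nu$-Southwell schedule. For $\nu=1$, this schedule follows Southwell's rule.

*Proof:* Join two nodes of supply 1 to each other with conductance $1-\eta$, and join each to $d$ with conductance $\eta$. Add $M$ nodes of supply $1/\nu$, each joined only to $d$ with conductance 1. Take $\alpha_i=1$.

Updating the added nodes in turn is a $\nu$-Southwell schedule, and it lowers $q$ by $M/(2\nu^2)$. Alternating between the first two nodes gives steps whose lengths tend to $1,2,2,\dots$ as $\eta\to0$. So $L$ such steps lower $q$ by an amount tending to $(4L-3)/2$. Q.E.D.

### 5.2. Nonlinear flow laws

**Proposition 5.2.** For each integer $K\ge4$ there are a problem satisfying Assumptions 2.1 and 2.2 with $\omega=1$, a schedule $z$ of length $L$, and an integer $M\ge(K-3)L$, such that every run of $M$ steps of Southwell's rule satisfies
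$$q(x(M))>q(z(L))\qquad\text{and}\qquad\log_2R\le2^K\log_2(4K^2).$$

With Proposition 3.2, this shows that the worst ratio for Southwell's rule is $(1+o(1))\log_2\log_2R$.

*Proof:* Put $\theta_0=1$ and $\theta_k=\theta_{k-1}^2/(4K^2)$, so that $\theta_k=(4K^2)^{1-2^k}$. Let $m>2/\theta_K^2$ be a multiple of $K^2$. For $1\le k\le K$ put
$$W_k=m\theta_k/K^2,\qquad\kappa_k=2K\theta_k^2/m,\qquad\sqrt{\alpha_k}=m/(2K\theta_k).$$
Note that $\kappa_k<1$, $\kappa_kW_k\le\theta_k/2$ and $\sum_{k\ge1}\theta_k^2\le1/16$.

The network has $m$ leaves and $K$ hubs. Each leaf has supply 1 and $\alpha=1$. It is joined to $d$ with conductance $1/2$, and to each hub with conductance $1/(2K)$. Hub $k$ has supply $m/(2K)$, constant $\alpha_k$, and an arc to $d$ with flow law $(1-\kappa_k)\alpha_k(t-W_k/\sqrt{\alpha_k})^+$. This law comes from a strongly convex quadratic cost restricted to $f\ge0$, and $\omega=1$.

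Write $x_i$ for the scaled leaf prices, $\bar x$ for their mean, and $w_k$ for the scaled hub prices. The residuals are
$$r_i=1+\frac1m\sum_k\theta_kw_k-x_i,\qquad r_k=\theta_k(1+\bar x)-\kappa_kw_k-(1-\kappa_k)(w_k-W_k)^+.$$
They are positive at $0$, and nonpositive at the point $x_i=2$, $w_k=W_k+3\theta_k$. So the iterates of $T$ from $0$ increase to a solution $x^*$ below that point.

*A short schedule.* While $w_k\le W_k$ we have $r_k\ge\theta_k/2$. Bring each $w_k$ to $W_k$ by $2m/K^2$ steps of length $\theta_k/2$. Then make one full step at each leaf, and finally one at each hub. The length is
$$L=2m/K+m+K\le m(1+3/K).$$
At the end the hub residuals vanish. The last step of hub $k$ has length at most $3\theta_k$, so each leaf residual is at most $1/m$. Each leaf is also within $1/m$ of $x_i^*$, because $w_k^*\le W_k+3\theta_k$. By convexity, $q(z(L))-q(x^*)\le1/m$.

*Southwell's rule.* Just before hub $k$ is first chosen, all residuals are at most $3\theta_k$. For $k=1$, this forces every leaf to have been updated.

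For $k\ge2$, it forces $w_{k-1}>W_{k-1}$, since $3\theta_k<\theta_{k-1}/2$. The rise of $w_{k-1}$ has added more than $\theta_{k-1}W_{k-1}/m=4\theta_k$ to each leaf residual. Hence every leaf has been updated since hub $k-1$ was first chosen.

Hub $K$ is therefore not chosen in the first $M=Km\ge(K-3)L$ steps, and its residual stays at least $\theta_K$. This gives $R\le1/\theta_K$. By (2.1) it also gives $q(x(M))-q(x^*)\ge\theta_K^2/2>1/m$. Q.E.D.

### 5.3. Exact line search

An *exact relaxation* replaces $p_i$ by $\underline F_i(p)$, the least value of $p_i$ at which $g_i$ vanishes. The mapping $\underline F$ is monotone [BeE87]. We now count each exact relaxation as one step.

We use the following theorem of Dinur and Safra [DiS04]. For every $\epsilon>0$, the least number of true variables that satisfies a monotone Boolean formula of size $S$ is NP-hard to approximate within $2^{(\log S)^{1-\epsilon}}$. The idea of simulating monotone gates by flows goes back to [GSS82].

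**Proposition 5.3.** For every $\epsilon>0$, the least number of exact relaxations that reaches a given dual cost is NP-hard to approximate within $2^{(\log n)^{1-\epsilon}}$. The same holds for the least number that brings $g_d$ down to a given tolerance. Both statements hold under Assumptions 2.1 and 2.2, with integer data of polynomial size.

*Proof:* Take a monotone formula with binary gates and optimum $k^*\ge1$. Replace each occurrence of a variable by an AND gate whose children are $W$ leaves. All occurrences of one variable share the same $W$ leaves. Add a root $o$ whose only child is the top gate. Choose $W$ equal to the number of gates plus one. Together with $d$, these are the $n$ nodes. Put $H=32n^2$.

Each gate and each leaf has supply 2, and an arc to $d$ with flow law $(t-2H)^+$. The arc from a gate to a child has law $\min\{t^+,2\}$ for AND, and $\min\{t^+,1\}$ for OR. The root has supply $8n$, an arc to the top gate with law $t^+$, and an arc to $d$ with law $(t-H)^+$.

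Each cost is $f^2/2$ plus a linear term, restricted to an interval. We have $c^*_{ij}\ge0$ and $q(0)=0$. The vector with $p^*_o=H+8n$ and all other prices in $I$ equal to $2H+2$ is optimal. By monotonicity, exact relaxations from $0$ never lower a price and stay below $p^*$.

For a gate $v$, let $\phi_v$ be the least price of its children for AND, and the greatest for OR. Then
$$\min\{\phi_v,2H\}\le\underline F_v(p)\le\max\{\phi_v+2,\ p_{\mathrm{parent}(v)}\}.\tag{5.1}$$
Indeed, at the left value the outflow is at most 1. At the right value the outflow is at least 2 and there is no inflow. Similarly, a relaxed leaf has price at least $2H$, and $\underline F_o(p)\le p_{\mathrm{top}}+8n$.

The two goals are $q\le-8nH$ and $g_d\le2n$.

Take an optimal assignment. Relax the leaves of its true variables, then the true gates from the bottom up, and then the root. By (5.1), the top gate reaches price at least $2H$. So the last step lowers $q$ by at least $8nH$ and sends the whole supply of the root to $d$. Both goals are met in at most $W(k^*+1)$ steps, and also in fewer than $n$ steps.

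Conversely, take a sequence of at most $n$ steps that meets one of the goals. Say that a node *becomes high* at the first step $t$ after which its price exceeds $8nt$. If the root never becomes high, then $p_o\le8n^2<H$. In that case $g_d\ge8n$ and
$$q\ge-64n^3-2n(2H+2)>-8nH,$$
so neither goal is met. Hence the root becomes high, and the top gate does so earlier.

Suppose that a gate $v$ becomes high at step $t$, before its parent. By (5.1), $\phi_v>8n(t-1)$. So all its children for AND, or one child for OR, became high before $v$. Set a variable to true when all its leaves have been relaxed. By induction from the bottom, each gate that becomes high before its parent is true. The formula is therefore satisfied, and at least $Wk^*$ steps were made.

For either goal, the least number of steps lies between $Wk^*$ and $2Wk^*$. Since $n$ is polynomial in $S$, the theorem of [DiS04] with $\epsilon/2$ gives the result. Q.E.D.

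## 6. CONCLUSIONS

We have compared Southwell's rule with the best schedule of gradient steps, for strongly convex costs and a starting point satisfying Assumption 2.2. At equal dual cost, no choice of order, inner tolerance or communication policy saves more than a factor $5+\lceil\log_2\log_2\rho\rceil$ in the number of steps. This bound is asymptotically sharp, and for quadratic costs the sharp factor is 4. For exact line searches and nonlinear flow laws, the optimal count is NP-hard to approximate within any polylogarithmic factor.

We do not know whether some other simple rule achieves an absolute constant for nonlinear flow laws when $\omega=1$.

## 7. APPENDIX: PROOF OF PROPOSITION 3.2

Divide $x$ by $\min_k\Theta_k$ and $q$ by the square of this number. This preserves (2.1), so we may assume that $\min_k\Theta_k=1$ and $\max_jr_j(0)=R$.

Put $X=x(M)$ and $Z=z(L)$. We discard the steps of $z$ of length zero. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, $|\cdot|$ for the $\ell^1$ norm, and $(s;x)$ for $x$ with its $i$-th component replaced by $s$. Supplies no longer appear, and $[a_t,b_t]$ denotes the interval crossed by step $t$ of $z$ at its node $i$.

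We shall charge the steps of $x$ to the steps of $z$, through a family of reference vectors.

**A.) Reference vectors.** For $\theta\ge1$, iterate the monotone continuous mapping $x\mapsto(T(x)-\theta\mathbf 1)^+$ from $0$. The iterates increase. They stay below every $x\ge0$ with $r(x)\le\theta\mathbf 1$, and in particular below $x^*$. Their limit $y(\theta)$ is therefore the least such vector, and
$$r_i(y(\theta))\le\theta,\quad\text{with equality if }y_i(\theta)>0.\tag{7.1}$$
In the linear case these vectors are familiar from the divisible sandpile [LeP09] and from $\ell^1$-regularized diffusion [FRS19].

The function $y$ is nonincreasing, and $y(R)=0$. It is right continuous, since its right limit at $\theta$ also satisfies $r\le\theta\mathbf 1$. Put $Y=y(1)$. Some checkpoint has largest residual 1, so $X\ge Y$. For $s\ge0$ define
$$\lambda_i(s)=\min\{\theta\ge1:y_i(\theta)\le s\},\qquad\tau_i(s)=s+\lambda_i(s).$$
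Thus $\lambda_i(s)\le\theta$ if and only if $y_i(\theta)\le s$. We have $1\le\lambda_i\le R$, and $\lambda_i(s)=1$ for $s\ge Y_i$. Moreover
$$0\le\lambda_i(s)-\lambda_i(s')\le\omega(s'-s)\qquad(s<s').\tag{7.2}$$
To prove the upper bound, let $\theta'=\lambda_i(s')\le\theta<\lambda_i(s)$. Then $s<y_i(\theta)\le y_i(\theta')\le s'$. Since $y(\theta)\le y(\theta')$, (7.1) and (2.1) give $\theta'\ge\theta-\omega(s'-s)$. Now let $\theta$ increase to $\lambda_i(s)$.

In particular, $\tau_i$ is Lipschitz and nondecreasing.

For quadratic costs, the set $\{(x,\theta):x\ge0,\ r(x)\le\theta\mathbf 1\}$ is convex. Hence $y_i$ is convex, and so is $\lambda_i$.

Below we omit the node index on $\lambda$ and $\tau$.

**B.) An inequality satisfied by every schedule.** Fix $\theta\ge1$ and put $y=y(\theta)$. Let $\ell_t(\theta)$ and $u_t(\theta)$ be the lengths of the parts of $[a_t,b_t]$ below and above $y_i$. We claim that
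$$\sum_t\Big[\frac{u_t(\theta)^2}2+\ell_t(\theta)\big(u_t(\theta)-\theta\big)^+\Big]\le q(y\wedge Z)-q(Z)\le q(y)-q(y\vee Z)\le\sum_t\int_{[a_t,b_t]\cap\{\lambda\le\theta\}}\lambda\,ds.\tag{7.3}$$

*First inequality.* The difference $q(y\wedge Z)-q(Z)$ is the total decrease of $q$ along $z(t)$, minus its total decrease along $y\wedge z(t)$. Write $z=z(t-1)$ and drop the index $t$. Step $t$ contributes
$$\int_{a+\ell}^{b}r_i(s;z)\,ds+\int_a^{a+\ell}\big[T_i(s;z)-T_i(s;y\wedge z)\big]ds.$$
For $s\ge a$ we have $T_i(s;z)\ge T_i(z)\ge b$. So the first integral is at least $u^2/2$. The second integrand is nonnegative. If $\ell,u>0$, then $(s;y\wedge z)\le y$, and by (7.1) this integrand is also at least $b-y_i-\theta=u-\theta$.

*Second inequality.* This is the submodularity of $q$. Put $v=(Z-y)^+$. The two sides are the integrals over $s\in[0,1]$ of $\langle r(y\wedge Z+sv),v\rangle$ and of $\langle r(y+sv),v\rangle$. The second argument of $r$ dominates the first, and they agree in each component with $v_i>0$. The inequality follows because $r_i$ is nondecreasing in the other components.

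*Third inequality.* Put $\Psi(\theta)=q(y)-q(y\vee Z)$ and $U(\theta)=|(Z-y)^+|=\sum_tu_t(\theta)$. Convexity and (7.1) give $\Psi(1)\le U(1)$, which is the claim for $\theta=1$.

Let $1\le\theta'<\theta$ and $y'=y(\theta')$. Convexity gives
$$q(y)-q(y')\le\theta|y'-y|,\qquad q(y\vee Z)-q(y'\vee Z)\ge\theta'|y'\vee Z-y\vee Z|.$$
For the second bound, note that $y_i'>Z_i\ge0$ in each component where the two vectors differ, so that $r_i(y'\vee Z)\ge r_i(y')=\theta'$ there. Since $|y\vee Z|=|y|+U(\theta)$, subtraction gives
$$\Psi(\theta)-\Psi(\theta')\le(\theta-\theta')|y'-y|+\theta'\big(U(\theta)-U(\theta')\big).$$
The last term is at most the sum over $t$ of the integrals of $\lambda$ on $[a_t,b_t]\cap\{\theta'<\lambda\le\theta\}$. Add these bounds over a partition of $[1,\theta]$. The first terms sum to at most $|Y|$ times the mesh, which we let tend to zero. This proves (7.3).

Now $u_t(\theta)^2/2$ is the integral of $b_t-s$ on $[a_t,b_t]\cap\{\lambda\le\theta\}$. Multiply the outer inequality of (7.3) by $4\theta^{-3}$ and integrate over $[1,\infty)$. We obtain
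$$\sum_tE_t\ge0,\qquad E_t=2\int_a^b\frac{\tau-b}{\lambda^2}\,ds-2\int_a^b(s-a)(b-\tau)^+\,d(\lambda^{-2}),\tag{7.4}$$
where $[a,b]=[a_t,b_t]$. The first term comes from Fubini's theorem. The second comes from the substitution $\theta=\lambda(s)$. Indeed, $\ell_t(\theta)u_t(\theta)$ vanishes outside $[\lambda(b),\lambda(a)]$, and $y_i(\lambda(s))=s$ wherever $\lambda'(s)<0$.

Let $\sigma$ be the largest $s\in[a,b]$ with $\tau(s)\le b$, or $\sigma=a$ if there is none. Then $\tau(\sigma)\ge b$, with equality if $\sigma>a$. The part of $E_t$ over $[a,\sigma]$ is $-2\int_a^\sigma(b-\tau)\,d\big((s-a)\lambda^{-2}\big)$. Integration by parts gives
$$E_t=2\int_\sigma^b\frac{\tau-b}{\lambda^2}\,ds-J(\sigma),\qquad J(v)=2\int_a^v\frac{s-a}{\lambda^2}\,d\tau.\tag{7.5}$$
The function $J$ is nonnegative and nondecreasing on $[a,\infty)$.

Since $\lambda'\ge-1$, the derivative of $-(b-s)/\lambda$ is at least $(\tau-b)/\lambda^2$ almost everywhere on $[a,b]$. Also $b-\sigma\le\lambda(\sigma)$. Therefore
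$$\int_\sigma^v\frac{\tau-b}{\lambda^2}\,ds\le1-\frac{b-v}{\lambda(v)}\qquad(\sigma\le v\le b).\tag{7.6}$$

**C.) Growth of $J$.** Put $s_0=a$, $s_{j+1}=\tau(s_j)$ and $\mu_j=\lambda(s_j)$. The interval $[s_j,s_{j+1}]$ has length $\mu_j$, and $\tau$ increases by $\mu_{j+1}$ on it. With $D=C-4$, we show that
$$J(s_j)\ge j-D\qquad(j\ge0).\tag{7.7}$$

Suppose first that the costs are quadratic. On $[s_j,s_{j+1}]$ the functions $s-s_j$, $\lambda^{-2}$ and $\tau'$ are nonnegative and nondecreasing. The first has mean $\mu_j/2$, and the third has mean $\mu_{j+1}/\mu_j$. The second has mean at least $1/(\mu_j\mu_{j+1})$, because $\lambda$ lies below its chord. Chebyshev's integral inequality gives
$$J(s_{j+1})-J(s_j)\ge2\mu_j\cdot\frac{\mu_j}2\cdot\frac1{\mu_j\mu_{j+1}}\cdot\frac{\mu_{j+1}}{\mu_j}=1.$$

For general costs and $j\ge1$, we have $J(s_{j+1})-J(s_j)\ge2\mu_0\mu_{j+1}/\mu_j^2$. Call $j\ge1$ *bad* if this lower bound is less than 1. The numbers $\eta_j=\log_2(2\mu_0/\mu_j)$ are nondecreasing and at least 1. By (7.2) and $1\le\lambda\le R$, we have $\mu_j/\mu_{j+1}\le\rho$. So a bad index satisfies
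$$\eta_j<\eta_{j+1}-\eta_j\le\log_2\rho.$$
Thus $\eta$ more than doubles at each bad index, and is less than $\log_2\rho$ there. There are at most $\lceil\log_2\log_2\rho\rceil$ bad indices. Allowing also for $j=0$, we obtain (7.7).

**D.) Charging the steps of $x$.** Suppose that $q(X)>q(Z)$. We must show that $M<C\nu^2L$.

Cut the interval crossed by step $k$ of $x$, at node $i$, at the points $\min\{Y_i,Z_i\}$ and $Y_i$. Let $w_k,v_k,h_k$ be the lengths of the three parts, from the bottom up. Their sum is at least $1/\nu$. Put
$$\gamma_k=q(Y\vee x(k-1))-q(Y\vee x(k)),\qquad\pi_k=\nu^{-2}-2\gamma_k-2v_k.$$
Since $X\ge Y$, we have $\sum_k\gamma_k=q(Y)-q(X)$ and $\sum_kv_k=|(Y-Z)^+|$. Write $u_t=u_t(1)$. Convexity and (7.1) give
$$\sum_k\gamma_k<q(Y)-q(Z)\le\langle r(Y),Z-Y\rangle\le\sum_tu_t-\sum_kv_k.$$
Hence
$$M/\nu^2<\sum_k\pi_k+2\sum_tu_t.\tag{7.8}$$

The number $\gamma_k$ is the integral of $r_i(s;Y\vee x(k-1))$ over the top part of the step. The integrand is at least $x_i(k)-s\ge0$, so $2\gamma_k\ge h_k^2$. For $h,v\ge0$ we have $h^2+2v\ge\min\{h+v,1\}^2$. It follows that
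$$\pi_k\le\nu^{-2}-\big((\nu^{-1}-w_k)^+\big)^2\le\min\{\nu^{-2},\,2w_k/\nu\}.\tag{7.9}$$
If the step starts below $Y_i$, then $T_i(Y)=Y_i+1$, so the integrand is also at least $Y_i+1-s$. In that case
$$2\gamma_k\ge2h-h^2\qquad(0\le h\le\min\{h_k,1\}).\tag{7.10}$$

By (7.9), $\pi_k\le0$ unless the step starts below $\min\{Y_i,Z_i\}$. Such a step starts in $[a_t,\min\{b_t,Y_i\})$ for exactly one step $t$ of $z$ at the same node. Let $\Pi_t$ be the sum of the $\pi_k$ assigned to $t$ in this way. By (7.8) and (7.4),
$$M/\nu^2<\sum_t(\Pi_t+2u_t+E_t).\tag{7.11}$$

We now use Definition 3.2. *A step of $x$ at node $i$ that starts at or above $s$ either ends at or above $\tau(s)$, or has length at least $\lambda(s)/\nu$.* To see this, put $y=y(\Theta_k)$, so that $y\le x(\bar k)$. If $y_i\le s$, then $\Theta_k\ge\lambda(s)$. If $y_i>s$, then
$$x_i(k)\ge T_i(y)=y_i+\Theta_k\ge\tau(y_i)\ge\tau(s).$$
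Consequently, at most $\nu$ steps at node $i$ start in $[s,\tau(s))$.

Fix $t$ with $a<Y_i$. Let $m\ge1$ be the number of points $s_j$ less than $\min\{b,Y_i\}$. At most $\nu m$ steps are assigned to $t$, so
$$\Pi_t\le m/\nu\le m.\tag{7.12}$$

When $a<Y_i<b$ we need a finer bound. Put $\ell=Y_i-a$ and $h=s_m-Y_i$. Since $a+1\le s_m\le\tau(Y_i)=Y_i+1$, we have $0\le h\le1$ and $1-h\le\ell$. We claim that
$$\Pi_t\le\min\{1,\ell\}\ \text{ if }m=1,\qquad\Pi_t\le m-1+(1-h)^2\ \text{ if }m\ge2.\tag{7.13}$$
For $\nu\ge2$, this follows from $\Pi_t\le m/2$ and from (7.9), because the assigned $w_k$ sum to at most $\ell$.

For $\nu=1$, it is clear if fewer than $m$ steps are assigned. Otherwise the last assigned step starts in $[s_{m-1},Y_i)$, and so it ends at or above $s_m$. By (7.10), that step has $\pi_k\le(1-h)^2$. This gives both bounds.

**E.) The bound for one step of $z$.** By (7.11), it remains to prove that
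$$\Phi:=\Pi_t+2u+E_t\le4+D,\qquad\text{where }u=u_t.$$

*Case 1: $a\ge Y_i$.* Here $\Pi_t=0$, $\lambda=1$ on $[a,b]$, and $u=b-a$. By (7.4), $\Phi=4u-u^2\le4$.

In the remaining cases $a<Y_i$, and
$$J(\sigma)\ge m-2-D.\tag{7.14}$$
This is trivial for $m=1$. For $m\ge2$ we have $\tau(s_{m-2})=s_{m-1}<b$, so $\sigma\ge s_{m-2}$ and (7.7) applies.

*Case 2: $b\le Y_i$.* Here $u=0$. By (7.5), (7.6), (7.12) and (7.14),
$$\Phi\le m+2-(m-2-D)=4+D.$$

*Case 3: $a<Y_i<b$ and $u\ge1$.* Here $\sigma=b-1\ge Y_i$, and the first term of $E_t$ in (7.5) equals 1. Since $s_{m-1}<Y_i$, (7.7) gives
$$J(\sigma)=J(Y_i)+2\ell(u-1)+(u-1)^2\ge m-1-D+2\ell(u-1)+(u-1)^2.$$
Put $\kappa=\min\{1,\ell\}$. If $m\ge2$ then $\kappa=1$, so (7.13) gives $\Pi_t\le m-1+\kappa$ for every $m$. Therefore
$$\Phi\le D+3+\kappa+2(1-\kappa)(u-1)-(u-1)^2\le D+3+\kappa+(1-\kappa)^2\le D+4.$$

*Case 4: $a<Y_i<b$ and $u<1$.* Here $\sigma<Y_i$. Apply (7.6) on $[\sigma,Y_i]$ and integrate directly on $[Y_i,b]$. The first term of $E_t$ in (7.5) is then at most $2(1-u)+2u-u^2$. Hence
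$$\Phi\le\Pi_t-J(\sigma)+3-(1-u)^2.$$
There are three possibilities.

- If $m=1$, then $\Pi_t-J(\sigma)\le1$.
- If $m\ge2$ and $h\le u$, then $\tau(s_{m-1})=Y_i+h\le b$, so $\sigma\ge s_{m-1}$. By (7.7) and (7.12), $\Pi_t-J(\sigma)\le1+D$.
- If $m\ge2$ and $h>u$, then (7.13) and (7.14) give $\Pi_t-J(\sigma)\le1+D+(1-u)^2$.

In each of them $\Phi\le4+D$.

Thus (7.11) gives $M<(4+D)\nu^2L=C\nu^2L$, as required. Q.E.D.
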